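# Sample Efficient Online Completion of Arbitrary Low-Rank Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Vectors from an unknown $r$-dimensional subspace of $\mathbb R^d$ arrive one at a time. Each entry is observed with probability $p$, and each vector must be completed on arrival. Existing high-accuracy guarantees either draw the vectors from a stochastic model or let the learner request entire vectors. We give a polynomial-time algorithm that needs neither. On every bounded rank-$r$ stream, with no incoherence assumption, it is $\epsilon$-accurate outside $\tilde O(r/p)$ rows and $\tilde O(r/p)$ columns. The dependence on $1/\epsilon$ is polylogarithmic, and the bound is optimal up to logarithmic factors, even offline. If the subspace is incoherent, then $\tilde O(r)$ entries per vector and $\tilde O(dr)$ memory suffice to recover all but $\tilde O(r/p)$ vectors in full, and the algorithm identifies the exceptions. Both results follow from a guarantee for arbitrary matrices that specifies which entries are recovered.

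## 1. Introduction

Estimating a subspace from incomplete vectors is a basic problem in online learning, with applications to recommendation, sensor networks and computer vision (Balzano et al., 2018). Once the subspace is known, a few entries determine the rest of a vector. The difficulty is that the subspace must be learned from the same incomplete vectors.

Guarantees for this problem usually model the stream as independent random vectors with a well-conditioned covariance (Balzano & Wright, 2015; Eftekhari et al., 2019; Narayanamurthy et al., 2019). Batch matrix completion makes the corresponding assumption that the row space is incoherent (Candès & Recht, 2009). These assumptions exclude streams in which a direction is rare or first appears late.

Arbitrary streams can be handled if the learner may request all entries of any vector that it cannot explain (Krishnamurthy & Singh, 2013; Balcan & Zhang, 2016). Under passive sampling, some vectors must be lost (Krishnamurthy & Singh, 2014). Kelner et al. (2023) showed that an offline algorithm can still complete 99% of the rows and columns of any low-rank matrix. To our knowledge, the following question has remained open.

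> How much of an arbitrary low-rank stream must be lost under passive sampling, and can an efficient online algorithm recover the rest to high accuracy?

We show that the loss is $\tilde\Theta(r/p)$ rows and columns, and that an efficient online algorithm attains it.

## 2. Problem Setting

**Notations.** We write $[k]=\{1,\dots,k\}$, and $e_j$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\max}$ is the largest absolute entry. The matrix $F_{\mathcal C}$ consists of the columns of $F$ indexed by $\mathcal C$. The map $\mathrm{clip}_\delta$ truncates each entry to $[-\delta,\delta]$, and $P_\Omega$ zeroes the entries outside $\Omega$. A *mask of rate $q$* contains each position independently with probability $q$. The letters $c,c',C$ denote positive absolute constants. Running times assume exact real arithmetic and exact singular value decompositions.

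### 2.1 Problem Formulation

A matrix $M=[v_1,\dots,v_T]\in\mathbb R^{d\times T}$ with $\|M\|_{\max}\le1$ is fixed in advance, and a mask $\Omega$ of rate $p$ is drawn. An *offline* algorithm sees all entries of $M$ in $\Omega$. An *online* algorithm sees those in column $t$ at time $t$, and must then estimate $v_t$ or abstain. Given an accuracy $\epsilon\in(0,1/2]$ and a failure probability $\eta\in(0,1/2]$, we set
$$\ell=\log\frac{2dT}{p\epsilon\eta}.$$
The notation $\tilde O$ hides powers of $\ell$.

### 2.2 Preliminaries

Our guarantees use the following property of a set of columns.

**Definition 2.1 (Redundant sets).** A set $\mathcal C$ of columns of $M$ is *$(\tau,\zeta)$-redundant* if every $j\in\mathcal C$ has a vector $b_j$, supported on $\mathcal C$, with
$$\|b_j\|^2\le\tau\qquad\text{and}\qquad\|M(e_j-b_j)\|\le\zeta .$$
A set of rows is redundant if it is a redundant set of columns of $M^\top$.

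Thus each member is nearly a combination of the members with small coefficients. For example, $k$ identical columns are $(1/k,0)$-redundant.

We find such sets using ridge leverage scores (Alaoui & Mahoney, 2015). For a matrix $F$ with columns $f_j$ and $\theta>0$, these are
$$h_j^\theta(F)=f_j^\top(FF^\top+\theta^2I)^{-1}f_j .$$

**Definition 2.2 (Core).** The set $\mathrm{Core}(F;\rho,\theta)$ is the largest set $\mathcal C$ of columns such that $h_j^\theta(F_{\mathcal C})\le\rho$ for all $j\in\mathcal C$.

The core is computed by *peeling*: delete a column whose score exceeds $\rho$, recompute the scores, and repeat (Proposition A.3).

The next assumption is needed only for our small-memory algorithm. It restricts the subspace, and leaves the choice and order of the vectors free.

**Assumption 2.3 (Incoherent subspace).** All $v_t$ lie in an $r$-dimensional subspace whose orthogonal projection $\Pi$ satisfies $\|\Pi e_i\|^2\le\mu r/d$ for every $i$.

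### 2.3 Contributions

We propose AltPeel, an alternating algorithm that deletes rows and columns of high leverage. For every matrix, it recovers all entries whose row and column lie in redundant sets with $\tau=p/\mathrm{poly}(\ell)$ (Theorem 5.1). It needs neither the rank nor the condition number. We derive two consequences and show that they are nearly optimal.

1. Every bounded rank-$r$ stream can be completed online outside $\tilde O(r/p)$ rows and columns (Theorem 5.2). To our knowledge, this bound is new for polynomial-time algorithms even offline.
2. Under Assumption 2.3, one pass with $\tilde O(dr)$ memory and $\tilde O(\mu r)$ entries per vector suffices. With high probability, the algorithm makes no error and abstains only $\tilde O(r/p)$ times (Theorem 5.3).
3. A loss of order $r/p$ is unavoidable in both settings (Theorem 5.4).

## 3. Related Work

**Subspace estimation with missing data.** GROUSE (Balzano et al., 2010) has local convergence guarantees for isotropic coefficients (Balzano & Wright, 2015; Zhang & Balzano, 2016). Wang et al. (2018) derive high-dimensional limits for GROUSE, Oja's method and PETRELS. Mitliagkas et al. (2014), Eftekhari et al. (2019) and Narayanamurthy et al. (2019) analyze block methods. All these analyses use a stochastic model for the vectors. The methods of Krishnamurthy & Singh (2013) and Balcan & Zhang (2016) do not, but they choose which entries to observe.

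**Completion of incoherent matrices.** Nuclear norm minimization recovers an incoherent $d\times d$ matrix from $\tilde O(\mu rd)$ entries (Chen, 2015). Cai et al. (2026) obtain near-optimal sample bounds for nonconvex methods. Chen et al. (2015) allow coherent matrices when the sampling probabilities are adapted to the leverage scores.

**Completion without incoherence.** Norm-based methods give average-error guarantees without incoherence, both offline and online (Foygel & Srebro, 2011; Hazan et al., 2012; 2023). Their sample sizes are polynomial in $1/\epsilon$.

The closest work is Kelner et al. (2023). Up to logarithms, they complete 99% of the rows and columns of any rank-$r$ $d\times d$ matrix to high accuracy from $dr^{1+o(1)}$ entries. They complete incoherent matrices in full from $dr^{2+o(1)}$ entries. Their algorithm is faster than ours. Our bound is linear in $r$ and has the optimal dependence on the fraction lost. It also specifies in advance which rows and columns are kept. The online results need this, because a bound on the number of lost columns allows the newest column to be lost every time.

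**Techniques.** We use several known devices.

- A truncated spectral estimate followed by alternating updates on fresh samples appears in Jain et al. (2013), Nayer & Vaswani (2023) and Lin et al. (2024).
- Resampling a shrinking residual appears in Gross (2011), Hardt & Wootters (2014) and Jain & Netrapalli (2015). Cai et al. (2026) use a multiscale residual initialization.
- Tracking the entries together with the row and column norms of the residual follows Chen (2015). Kelner et al. (2023) discard rows and columns with large residuals.
- Cohen et al. (2015) show that reweighting a few rows makes any matrix incoherent. Our determinant bound for ridge scores follows Cohen et al. (2016).
- Our buffers follow Bentley & Saxe (1980).

The new ingredient is an alternation that drives all surviving leverage scores down to $O(\tau)$ without deleting any member of a redundant set.

## 4. The Proposed Algorithm: AltPeel

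AltPeel maintains active rows $\mathcal I$, active columns $\mathcal J$, an estimate $X$, a target $Z$ and a scale $\delta$. Matrices are always restricted to the current active sets. The target starts as $M$ and is clipped after each stage to stay within $\delta$ of $X$. Clipping acts entrywise, so $Z$ is known wherever $M$ is observed. It removes large residual entries that sampling cannot detect, and the analysis shows that it never alters a redundant row or column.

A *fresh copy* of $Z$ is
$$Y=X+q^{-1}P_{\Omega'}(Z-X),$$
where $\Omega'$ is an unused mask of rate $q$. It is unbiased, and its noise is proportional to the current residual.

To test a candidate $G$ against $Z$ using a mask $\Omega'$, put $\bar G=X+\mathrm{clip}_\delta(G-X)$ and
$$Q(G)_{ij}=(G-\bar G)_{ij}^2+q^{-1}\mathbf 1\{(i,j)\in\Omega'\}\,(Z-\bar G)_{ij}^2 .$$

The parameters are
$$\tau=\frac{cp}{\ell^5},\qquad K=\Big\lceil\log_2\frac{\sqrt{d+T}}{\epsilon}\Big\rceil,\qquad S=\Big\lceil\log_2\frac1\tau\Big\rceil+2,\qquad q=\frac{p}{K(S+3)},$$
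and $\rho_s=8\tau+2^{-s}$ for $s\ge0$.

**Algorithm 1: AltPeel**

1. Split $\Omega$ into $K(S+3)$ independent masks of rate $q$ (Proposition A.2). Set $\mathcal I=[d]$, $\mathcal J=[T]$, $X=0$, $Z=M$ and $\delta=\sqrt{d+T}$.
2. Repeat the following stage $K$ times.
   - (a) Set $\theta=\delta/(400S\tau)$ and $w=\delta/(36\sqrt\tau)$. Run Algorithm 2 to obtain projections $A$ and $B$.
   - (b) Draw a fresh copy $Y$ and set $X^+=AY+YB-AYB$.
   - (c) Using one unused mask, compute the row sums of $Q(AY)$ and the column sums of $Q(YB)$. Then delete every row and column whose sum exceeds $2w^2$.
   - (d) Set $\delta\leftarrow\delta/2$ and $X\leftarrow X^+$, and then $Z\leftarrow X+\mathrm{clip}_\delta(Z-X)$.
3. Return $\mathcal I$, $\mathcal J$ and $X$.

**Algorithm 2: Spectral Initialization and Alternating Peeling**

1. Draw a fresh copy $Y$. Let $A$ project onto its left singular vectors with singular values above $\theta$.
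2. For $s=1,\dots,S$, draw a fresh copy $Y$ and do the following.
   - If $s$ is odd, set $F=AY$ and $\mathcal J\leftarrow\mathrm{Core}(F;\rho_s/2,\theta)$. Let $B$ project onto the right singular vectors of $F_{\mathcal J}$ with singular values above $\theta$.
   - If $s$ is even, set $F=BY^\top$ and $\mathcal I\leftarrow\mathrm{Core}(F;\rho_s/2,\theta)$. Let $A$ project onto the right singular vectors of $F_{\mathcal I}$ with singular values above $\theta$.

The product $AY$ is the least-squares fit of the columns of $Y$ in the current subspace. If $A$ has a small diagonal, this fit retains little of the sampling noise in any one column. Redundant columns then have small ridge scores, so we can peel at a lower threshold. This gives $B$ a smaller diagonal than $A$, and the argument repeats with rows and columns exchanged.

The small-memory algorithm keeps unresolved columns in buffers and compresses resolved columns into a $d\times r$ summary $W$. Its parameters are
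$$H=\lceil\log_2T\rceil,\qquad\bar\tau=\frac{c'p}{\ell^6},\qquad\epsilon_1=\frac{\epsilon}{6000\,T\sqrt d},\qquad m=\Big\lceil\frac r{\bar\tau}\log\Big(1+dT\Big(\frac{2000}{\epsilon_1}\Big)^2\Big)\Big\rceil .$$
It splits the observations into $H+2$ independent masks of rate $p/(H+2)$. There is one mask for each buffer $\mathcal B_0,\dots,\mathcal B_H$ and one for prediction. Each call to AltPeel has failure parameter $\eta/(4T)$.

**Algorithm 3: Streaming AltPeel**

Start with empty buffers and $W=0$. At time $t$, do the following.

1. Add column $t$ to $\mathcal B_0$, and let $\mathcal B=\bigcup_h\mathcal B_h$.
2. Let $V=\sqrt{2/k}\,[W,\dots,W]$, with $k=\lceil1/\bar\tau\rceil$ copies. Run AltPeel on $[V,M_{\mathcal B}]/(3\sqrt T)$ with accuracy $\epsilon/(3\sqrt T)$. Use the prediction mask on $M_{\mathcal B}$ and a simulated mask of the same rate on $V$. If column $t$ is returned, output its rescaled estimate. Otherwise abstain.
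3. For $h=0,\dots,H-1$, if $|\mathcal B_h|\ge2m$, empty $\mathcal B_h$ as follows. Run AltPeel on $M_{\mathcal B_h}$ with mask $h$ and accuracy $\epsilon_1$. For each returned column $\hat v$, replace $WW^\top$ by a best rank-$r$ approximation of $WW^\top+\hat v\hat v^\top$. Move the other columns to $\mathcal B_{h+1}$.

## 5. Analysis of AltPeel

We begin with the offline guarantee, which makes no assumption on the rank.

**Theorem 5.1.** *Let $c$ be sufficiently small and $\|M\|_{\max}\le1$. Let $\mathcal R$ and $\mathcal C$ be $(\tau,\epsilon/2000)$-redundant sets of rows and columns of $M$. With probability at least $1-\eta$, Algorithm 1 returns $\mathcal I\supseteq\mathcal R$, $\mathcal J\supseteq\mathcal C$ and $X$ such that*
$$|X_{ij}-M_{ij}|\le\epsilon\qquad\text{for all }(i,j)\in(\mathcal R\times\mathcal J)\cup(\mathcal I\times\mathcal C).$$

The algorithm is not given $\mathcal R$ or $\mathcal C$. Unions of redundant sets are redundant, so the theorem applies to the largest ones. If $\mathcal R=[d]$, every returned column is accurate in full. Appendix B contains the proof.

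Low rank forces most columns to be redundant already when they arrive. This gives our main result.

**Theorem 5.2.** *Let $\operatorname{rank}M\le r$ and $\|M\|_{\max}\le1$. At time $t$, run Algorithm 1 on the first $t$ columns with failure parameter $\eta/T$. Let $\hat v_t$ be its estimate of column $t$, with deleted entries set to zero. There are sets $\mathcal I_0\subseteq[d]$ and $\mathcal J_0\subseteq[T]$, which do not depend on the mask, such that*
$$|\mathcal I_0|,\ |\mathcal J_0|\le Cr\ell^6/p$$
*and, with probability at least $1-\eta$,*
$$|\hat v_t(i)-v_t(i)|\le\epsilon\qquad\text{for all }i\notin\mathcal I_0,\ t\notin\mathcal J_0 .$$

That procedure stores all past observations. For an incoherent subspace, we can avoid this and also lose no rows.

**Theorem 5.3.** *Let Assumption 2.3 hold, $\|M\|_{\max}\le1$ and $pd\ge C\mu r\ell^6$. With probability at least $1-\eta$, Algorithm 3, implemented as in Appendix C.2, satisfies all of the following.*

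1. *Every output obeys $\|\hat v_t-v_t\|_{\max}\le\epsilon$.*
2. *It abstains at most $Cr\ell^7/p$ times.*
3. *It uses $dr\,\mathrm{poly}(\ell)$ memory and $\mathrm{poly}(d,\ell)$ time per vector.*

Both bounds are optimal up to powers of $\ell$.

**Theorem 5.4.** *Let $p\le1/2$ and $T\ge r/(2p)$. The following hold for every algorithm, including offline algorithms with unlimited computation.*

1. *If $d=T$, there is a matrix of rank at most $r$ with $\|M\|_{\max}\le1$ for which covering the entries not recovered to accuracy $\epsilon$ takes at least $r/(16p)$ rows and columns in expectation.*
2. *If $r$ divides $d$, there is a stream with $\|M\|_{\max}\le1$, satisfying Assumption 2.3 with $\mu=1$, on which the expected number of errors and abstentions is at least $r/(16p)$.*

Appendix C proves these three theorems.

**Sample complexity.** By Theorem 5.2, $\tilde O(rd/\alpha)$ observed entries suffice to recover all but an $\alpha$ fraction of the rows and columns of any bounded rank-$r$ $d\times d$ matrix. Theorem 5.4 matches this. In Theorem 5.3, the vectors on which the algorithm abstains contain $\tilde O(dr)$ observed entries in total, which is the parameter count of the subspace up to logarithms. If both singular spaces are $\mu$-incoherent, Theorem 5.1 recovers the whole matrix once $p\ge C\mu r\ell^5/\min(d,T)$. This last case agrees with known bounds up to logarithms.

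**Time and memory complexity.** Algorithm 1 performs $O(\ell^2)$ singular value decompositions and peelings, each in time polynomial in $d+T$. Algorithm 3 calls it only on matrices with $\tilde O(r/p)$ columns. Its memory and its time per vector therefore depend on $T$ only through $\ell$.

## 6. Conclusion and Future Work

We determined, up to logarithmic factors, how many rows and columns of an arbitrary low-rank stream are lost under passive sampling. An efficient online algorithm attains this bound, and it needs nearly linear memory when the subspace is incoherent. We did not optimize the constants or the logarithmic factors. The results do not cover streams that adapt to past masks, or give statistically optimal rates under noise. Other remaining questions are whether the running time of Kelner et al. (2023) can be matched, and whether small memory is possible without Assumption 2.3.

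## A. Preliminaries

**Proposition A.1 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** *Let $G_k$ be independent, centered $d_1\times d_2$ matrices with $\|G_k\|\le\beta$. Suppose that $\|\sum_k\mathbb EG_kG_k^\top\|$ and $\|\sum_k\mathbb EG_k^\top G_k\|$ are at most $\sigma^2$. Then, with probability at least $1-(d_1+d_2)e^{-L}$,*
$$\Big\|\sum_kG_k\Big\|\le\sqrt{2\sigma^2L}+\tfrac23\beta L .$$

**Proposition A.2 (Sample splitting).** *If $kq\le p$, a mask of rate $p$ can be used to generate $k$ independent masks of rate $q$, all contained in it.*

*Proof.* Keep each observed position with probability $(1-(1-q)^k)/p\le1$. Give each kept position a label drawn from $\mathrm{Bernoulli}(q)^k$ conditioned to be nonzero, and give all other positions the zero label. The labels are independent with law $\mathrm{Bernoulli}(q)^k$. Their coordinates define the masks. ∎

**Proposition A.3 (Ridge scores and cores).** *For every matrix $F$ and all $\rho,\theta>0$, the following hold.*

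1. $h_j^\theta(F)=\min_b\{\|b\|^2+\theta^{-2}\|F(e_j-b)\|^2\}$.
2. *Peeling returns $\mathrm{Core}(F;\rho,\theta)$. This set contains every $\mathcal C$ whose scores $h_j^\theta(F_{\mathcal C})$ are all at most $\rho$, and it is $(\rho,\theta\sqrt\rho)$-redundant.*
3. *If $\operatorname{rank}F\le r$, at most $(r/\rho)\log(1+\|F\|^2/\theta^2)$ columns lie outside the core.*
4. *If $B$ projects onto the right singular vectors of $F$ with singular values above $\theta$, then $\|F(I-B)\|\le\theta$ and*
$$B_{jj}+\theta^{-2}\|F(I-B)e_j\|^2\le2h_j^\theta(F).$$

*Proof.* Let $u_k$ be an orthonormal eigenbasis of $F^\top F/\theta^2$, with eigenvalues $x_k$. Then
$$h_j^\theta(F)=\sum_k u_k(j)^2\frac{x_k}{1+x_k}.$$

For part 1, the minimization separates in this basis, and $\min_y\{y^2+x(z-y)^2\}=z^2x/(1+x)$.

By part 1, adding columns cannot increase a score. So if all scores within $F_{\mathcal C}$ are at most $\rho$, peeling never deletes a member of $\mathcal C$. The final set has all scores at most $\rho$, and is therefore the largest such set. Part 1 applied to this set gives redundancy. This proves part 2.

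Deleting a column with score $h>\rho$ multiplies $\det(I+FF^\top/\theta^2)$ by $1-h<e^{-\rho}$. This determinant starts at no more than $(1+\|F\|^2/\theta^2)^r$ and is always at least one. This proves part 3.

In part 4, the first claim is immediate. The left side of the second equals $\sum_ku_k(j)^2\min(1,x_k)$, and $\min(1,x)\le2x/(1+x)$. ∎

## B. Guarantees for the AltPeel Estimator

Put $n=d+T$, $\zeta=\epsilon/2000$, $\gamma=1/(2400S)$ and $L=\log(20KSn^3/\eta)$. Each of $K$, $S$ and $L$ is $O(\ell+\log(1/c))$. Hence, for sufficiently small $c$, we have $\tau\le1/18$ and
$$\frac Lq\le\frac{\gamma^2}{9\tau}.\tag{1}$$
Every stage starts with $\delta>\epsilon$. Also $S\sqrt{2\tau}\le(\log_2(1/\tau)+3)\sqrt{2\tau}\le5$. Therefore
$$\frac\theta6=\frac{\gamma\delta}\tau\qquad\text{and}\qquad\zeta\le\frac{\delta}{2000}\le\theta\sqrt{\tau/2}.\tag{2}$$

We show that each stage preserves the following invariant.

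- **(P1)** $\mathcal R\subseteq\mathcal I$, $\mathcal C\subseteq\mathcal J$, and $Z=M$ on $(\mathcal R\times\mathcal J)\cup(\mathcal I\times\mathcal C)$.
- **(P2)** The residual $E=Z-X$ satisfies $\|E\|_{\max}\le\delta$, and each of its rows and columns has norm at most $\delta/\sqrt\tau$.

Deleting rows outside $\mathcal R$ or columns outside $\mathcal C$ preserves both properties.

Fix the vectors $b_j$ of Definition 2.1. They are deterministic and supported on $\mathcal C$, so (P1) gives
$$\|Z(e_j-b_j)\|\le\zeta,\qquad\|b_j\|\le\sqrt\tau\qquad(j\in\mathcal C).\tag{3}$$

The hypotheses are symmetric in rows and columns, so we also use the transpose of each statement below. Probabilities are conditional on all previously used masks. We often use that an orthogonal projection satisfies $\|Ae_i\|^2=A_{ii}$.

**Lemma B.1 (Sampling noise).** *Assume (P2), and let $Y=Z+N$ be a fresh copy. Let $A$ be an orthogonal projection with diagonal entries at most $\rho$, and let $x$ be a vector. Suppose both are determined before $Y$ is drawn. Each of the following holds with probability at least $1-2ne^{-L}$.*

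1. $\|N\|\le\theta/6$.
2. $\|ANx\|\le\theta\sqrt\rho\,\|x\|/6$.
3. *If $\rho\le9\tau$, then $|(AN)_{ij}|\le\theta\tau/2$ for a given $(i,j)$.*

*Proof.* The entries $N_{ij}$ are independent and centered, with $|N_{ij}|\le\delta/q$ and $\mathbb EN_{ij}^2\le E_{ij}^2/q$. We apply Proposition A.1 three times.

For part 1, the summands are $N_{ij}e_ie_j^\top$. By (P2) we may take $\sigma^2=\delta^2/(\tau q)$ and $\beta=\delta/q$. By (1) and (2), the resulting bound is at most
$$\frac\delta\tau\Big(\frac{\sqrt2}3\gamma+\frac2{27}\gamma^2\Big)\le\frac{\gamma\delta}\tau=\frac\theta6 .$$

For part 2, the summands are the vectors $N_{ij}x_jAe_i$. Both variance parameters are at most
$$\sum_{i,j}\frac{E_{ij}^2x_j^2\rho}q\le\frac{\rho\|x\|^2\delta^2}{\tau q},$$
and each summand has norm at most $\sqrt\rho\,\|x\|\delta/q$. The bound of part 1 is thus multiplied by $\sqrt\rho\,\|x\|$.

For part 3, the summands are $A_{ik}N_{kj}$. We have $\sum_kA_{ik}^2\le9\tau$ and $|A_{ik}|\le\sqrt{A_{ii}A_{kk}}\le9\tau$. So we may take $\sigma^2=9\tau\delta^2/q$ and $\beta=9\tau\delta/q$. The bound is at most $(\sqrt2\gamma+\frac23\gamma^2)\delta\le3\gamma\delta=\theta\tau/2$. ∎

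**Lemma B.2 (Residual test).** *Assume (P2), and let $G$ be determined before the test mask. Fix a row $i$. With probability at least $1-2e^{-L}$, both implications hold:*
$$\|e_i^\top(Z-G)\|\le w\ \Longrightarrow\ \sum_jQ(G)_{ij}\le2w^2\ \Longrightarrow\ \|e_i^\top(Z-G)\|\le4w .$$

*Proof.* The entry $Z_{ij}$ lies in $[X_{ij}-\delta,X_{ij}+\delta]$, and $\bar G_{ij}$ is the point of this interval nearest to $G_{ij}$. Hence
$$|Z_{ij}-G_{ij}|=|Z_{ij}-\bar G_{ij}|+|\bar G_{ij}-G_{ij}| .$$
Let $\hat u=\sum_jQ(G)_{ij}$ and $u=\mathbb E\hat u$. Squaring and summing over $j$ gives
$$u\le\|e_i^\top(Z-G)\|^2\le2u .$$

The random summands of $\hat u$ lie in $[0,\beta]$ with $\beta=4\delta^2/q$, and their total variance is at most $\beta u$. Proposition A.1 and (1) yield
$$|\hat u-u|\le\sqrt{2\beta uL}+\tfrac23\beta L\le\frac u2+2\beta L\le\frac u2+\frac{w^2}2 .$$
If $u\le w^2$, this gives $\hat u\le2w^2$. If $\hat u\le2w^2$, it gives $u\le5w^2$, and then $\|e_i^\top(Z-G)\|^2\le10w^2$. ∎

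In the next two lemmas we assume that every application of Lemmas B.1 and B.2 succeeds. Section B.1 takes the union bound.

**Lemma B.3 (Alternating peeling).** *Assume (P1) and (P2). Algorithm 2 deletes no member of $\mathcal R$ or $\mathcal C$. Its final projections $A$ and $B$ have diagonal entries at most $9\tau$. Moreover, for all $i\in\mathcal R$ and $j\in\mathcal C$,*
$$\|e_i^\top(I-A)Z\|,\ \ \|Z(I-B)e_j\|\ \le\ (8S+5)\,\theta\sqrt\tau .$$

*Proof.* We prove three claims by induction on $s$, with $s=0$ denoting the initialization.

- No member of $\mathcal R$ or $\mathcal C$ has been deleted by the end of step $s$.
- The projection produced in step $s$ has diagonal entries at most $\rho_s$.
- Its residual, $(I-A)Z$ or $Z(I-B)$, has norm at most $2(s+1)\theta$.

For $s=0$, we have $A_{ii}\le1\le\rho_0$ and $\|(I-A)Z\|\le\|(I-A)Y\|+\|N\|\le2\theta$.

Consider an odd step $s$. Even steps are its transpose. Here $F=A(Z+N)$, and $A$ was determined before $N$. For $j\in\mathcal C$, apply Lemma B.1(2) with $x=e_j-b_j$, which has norm at most 2. With (3), this gives
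$$\|F(e_j-b_j)\|\le\zeta+\frac\theta3\sqrt{\rho_{s-1}} .$$
Since $b_j$ is supported on $\mathcal C$, Proposition A.3(1) and (2) give
$$h_j^\theta(F_{\mathcal C})\le\tau+\frac{2\zeta^2}{\theta^2}+\frac{2\rho_{s-1}}9\le2\tau+\frac{\rho_{s-1}}4=\frac{\rho_s}2 .$$
By Proposition A.3(2), all of $\mathcal C$ survives the peeling.

Now restrict $F$, $Z$ and $N$ to the surviving columns. This does not increase any spectral norm. By Proposition A.3(4), every surviving $j$ satisfies
$$B_{jj}\le\rho_s,\qquad\|F(I-B)e_j\|\le\theta\sqrt{\rho_s}.\tag{4}$$
From $Z=(I-A)Z+F-AN$ we obtain
$$Z(I-B)=(I-A)Z(I-B)+F(I-B)-AN(I-B).\tag{5}$$
Its norm is at most $2s\theta+\theta+\theta/6\le2(s+1)\theta$. This completes the induction.

It remains to bound individual columns. Suppose $s\in\{S-1,S\}$, so that $\rho_s\le\rho_{s-1}\le9\tau$ and $\|Be_j\|\le3\sqrt\tau$. Apply (5) to $e_j$ for $j\in\mathcal C$. For the first term, write $(I-B)e_j=(e_j-b_j)+(b_j-Be_j)$. Then (2) and (3) give
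$$\|(I-A)Z(I-B)e_j\|\le\zeta+2s\theta\cdot4\sqrt\tau\le(8s+1)\theta\sqrt\tau .$$
By (4), the second term has norm at most $3\theta\sqrt\tau$. By Lemma B.1, parts 1 and 2, the third has norm at most
$$\|ANe_j\|+\|N\|\,\|Be_j\|\le\theta\sqrt\tau .$$
The total is at most $(8S+5)\theta\sqrt\tau$.

One of the last two steps produces the final $B$, and the other produces the final $A$. The deletions in step $S$ only remove coordinates from the vectors bounded in step $S-1$. Both bounds therefore hold at the end. ∎

**Lemma B.4 (One stage).** *If (P1) and (P2) hold at the start of a stage, they hold at its end with $\delta/2$ in place of $\delta$.*

*Proof.* Let $A$ and $B$ be as in Lemma B.3, and let $Y=Z+N$ be the fresh copy in step (b). Put
$$D=Z-AY=(I-A)Z-AN .$$

*Redundant rows pass the test.* For $i\in\mathcal R$, Lemmas B.3 and B.1(1), with $S\ge2$, give
$$\|e_i^\top D\|\le(8S+5)\theta\sqrt\tau+3\sqrt\tau\cdot\frac\theta6\le11S\theta\sqrt\tau\le w .$$
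By Lemma B.2, all of $\mathcal R$ survives step (c), and every surviving row $i$ satisfies $\|e_i^\top D\|\le4w$.

*Row norms.* Expanding the definition of $X^+$ gives
$$Z-X^+=D(I-B)-NB .\tag{6}$$
For a surviving row $i$, the transpose of Lemma B.1(2) now yields
$$\|e_i^\top(Z-X^+)\|\le4w+\frac{\theta\sqrt\tau}2\le\frac{\delta}{2\sqrt\tau}.$$

*Entries.* Let $i$ be any surviving row and let $j\in\mathcal C$. By (6),
$$\begin{aligned}(Z-X^+)_{ij}={}&e_i^\top D(b_j-Be_j)+e_i^\top(I-A)Z(e_j-b_j)\\&-(AN)_{ij}+e_i^\top ANb_j-(NB)_{ij}.\end{aligned}$$
We bound the five terms in absolute value.

- The first is at most $4w\cdot4\sqrt\tau=4\delta/9$.
- The second is at most $\zeta$, by (3).
- The third and fifth are each at most $\theta\tau/2$, by Lemma B.1(3).
- The fourth is at most $3\sqrt\tau\cdot(\theta/6)\cdot\sqrt\tau=\theta\tau/2$.

Since $\theta\tau\le\delta/800$,
$$|(Z-X^+)_{ij}|\le\frac{4\delta}9+\frac\delta{2000}+\frac{3\delta}{1600}<\frac\delta2 .$$

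The same three arguments apply to columns, using $Z-X^+=(I-A)(Z-YB)-AN$. So $\mathcal C$ survives, all surviving columns of $Z-X^+$ have norm at most $\delta/(2\sqrt\tau)$, and the entry bound also holds for $i\in\mathcal R$ and every surviving $j$.

Consequently, clipping at $\delta/2$ changes no entry of $(\mathcal R\times\mathcal J)\cup(\mathcal I\times\mathcal C)$, which proves (P1). It bounds all residual entries by $\delta/2$ and increases no row or column norm, which proves (P2). ∎

### B.1 Proof of Theorem 5.1

The invariant holds initially, because $Z=M$, $X=0$ and $\delta=\sqrt n$. Each stage uses at most $10Sn^2$ applications of Lemmas B.1 and B.2. Given the previously used masks, and given that the applications to those masks succeeded, each fails with probability at most $2ne^{-L}$. The total failure probability is therefore at most $20KSn^3e^{-L}=\eta$.

If none fails, Lemma B.4 gives the invariant after $K$ stages, when $\delta\le\epsilon$. Properties (P1) and (P2) then give the theorem. ∎

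## C. Online Analysis Proofs

**Lemma C.1 (Most columns are in the core on arrival).** *Let $\operatorname{rank}M\le r$ and $\|M\|_{\max}\le1$. For all $\rho,\zeta>0$, the set*
$$\mathcal J_0=\{t:\ t\notin\mathrm{Core}(M_{[t]};\rho,\zeta)\}$$
*has at most $(r/\rho)\log(1+dT/\zeta^2)$ elements.*

*Proof.* Suppose $\mathcal C=\mathrm{Core}(M_{\mathcal J_0};\rho,\zeta)$ is nonempty, and let $t$ be its largest element. Then $\mathcal C\subseteq[t]$, so Proposition A.3(2) gives $t\in\mathrm{Core}(M_{[t]};\rho,\zeta)$. This contradicts $t\in\mathcal J_0$. Hence the core of $M_{\mathcal J_0}$ is empty. Proposition A.3(3), with $\|M_{\mathcal J_0}\|^2\le dT$, bounds $|\mathcal J_0|$. ∎

### C.1 Proof of Theorem 5.2

In each call, the logarithmic parameter is at most $2\ell$. So its value of $\tau$ is at least $\tau_1=cp/(2\ell)^5$.

Let $\zeta=\epsilon/2000$, $\mathcal R=\mathrm{Core}(M^\top;\tau_1,\zeta)$ and $\mathcal I_0=[d]\setminus\mathcal R$. Take $\mathcal J_0$ from Lemma C.1 with $\rho=\tau_1$. Proposition A.3(3) and Lemma C.1 bound both sizes by $Cr\ell^6/p$.

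The rows $\mathcal R$ are $(\tau_1,\zeta)$-redundant in $M$. They remain so in every $M_{[t]}$, because deleting columns cannot increase the residual norms in Definition 2.1. If $t\notin\mathcal J_0$, then $t$ belongs to the $(\tau_1,\zeta)$-redundant set $\mathrm{Core}(M_{[t]};\tau_1,\zeta)$.

By Theorem 5.1, column $t$ is then $\epsilon$-accurate on $\mathcal R$ with probability at least $1-\eta/T$. A union bound over $t$ completes the proof. ∎

### C.2 Proof of Theorem 5.3

Put $\zeta=\epsilon/2000$ and $\xi=\epsilon_1\sqrt{dT}=\zeta/(3\sqrt T)$. Each call has sampling rate at least $p/(C\ell)$ and logarithmic parameter $O(\ell+\log(1/c'))$. For sufficiently small $c'$, its value of $\tau$ is therefore at least $\bar\tau$. The hypothesis on $pd$ ensures $\mu r/d\le\bar\tau$.

**Buffer calls.** The set of columns in a call at level $h$ depends only on the masks and calls of lower levels. It is independent of mask $h$, so Theorem 5.1 applies conditionally on that set.

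The vectors $\Pi e_i$ show that the full row set is $(\bar\tau,0)$-redundant. Take $\mathcal C=\mathrm{Core}(M_{\mathcal B_h};\bar\tau,\epsilon_1/2000)$. By Theorem 5.1, a successful call keeps all rows, and each returned column is $\epsilon_1$-accurate. By Proposition A.3(3), it passes at most $m$ columns to the next level.

Thus at most $T/2^h$ columns ever enter level $h$. No buffer exceeds $3m$ columns, and there are at most $T$ buffer calls. They all succeed with probability at least $1-\eta/4$. We condition on the buffer masks and calls, and assume this event.

**The summary.** Let $\mathcal D$ be the set of columns absorbed so far, and let $\hat M$ hold their estimates. Then $\|\hat M-M_{\mathcal D}\|\le\xi$.

By induction, each matrix $WW^\top+\hat v\hat v^\top$ is at most the corresponding $\hat M\hat M^\top$ in the semidefinite order. Its $(r+1)$-st eigenvalue is therefore at most $\xi^2$. So each of the at most $T$ truncations removes a positive semidefinite matrix of norm at most $\xi^2$, and
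$$WW^\top\preceq\hat M\hat M^\top\preceq WW^\top+T\xi^2I .\tag{7}$$
Since $VV^\top=2WW^\top$, it follows that
$$M_{\mathcal D}M_{\mathcal D}^\top\preceq2\hat M\hat M^\top+2\xi^2I\preceq VV^\top+4T\xi^2I\preceq VV^\top+\tfrac12\zeta^2I .\tag{8}$$

**Accuracy.** At time $t$, the sets $\mathcal B$ and $\mathcal D$ partition $[t]$. Prediction calls do not change the state, so $M'=[V,M_{\mathcal B}]$ is independent of the prediction mask. By (7),
$$\|V\|_{\max}^2\le2T(1+\epsilon_1)^2\le9T,\qquad\|(I-\Pi)M'\|\le\sqrt2\,\|(I-\Pi)\hat M\|\le\sqrt2\,\xi\le\zeta .$$
Hence the scaled input has entries bounded by one, and the full row set of $M'$ is $(\bar\tau,\zeta)$-redundant. Theorem 5.1 shows that every output of a successful call is $\epsilon$-accurate. All $T$ prediction calls succeed with probability at least $1-\eta/4$.

**Abstentions.** Suppose $t\in\mathcal C=\mathrm{Core}(M_{[t]};\bar\tau/2,\zeta)$. Let $\mathcal C'$ consist of all columns of $V$ together with $\mathcal C\cap\mathcal B$. By (8),
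$$M'_{\mathcal C'}M'^{\top}_{\mathcal C'}+\zeta^2I\ \succeq\ M_{\mathcal C}M_{\mathcal C}^\top+\tfrac12\zeta^2I\ \succeq\ \tfrac12\big(M_{\mathcal C}M_{\mathcal C}^\top+\zeta^2I\big).$$
So every $j\in\mathcal C\cap\mathcal B$ has $h_j^\zeta(M'_{\mathcal C'})\le\bar\tau$. Each column of $V$ is the average of its $k$ copies, so its score is at most $1/k\le\bar\tau$ by Proposition A.3(1).

Thus $\mathcal C'$ is a $(\bar\tau,\zeta)$-redundant set containing $t$, and a successful call returns column $t$. By Lemma C.1, the number of abstentions is at most
$$\frac{2r}{\bar\tau}\log\Big(1+\frac{dT}{\zeta^2}\Big)\le\frac{Cr\ell^7}p .$$

**Memory and time.** Each call has at most
$$T'=3m(H+1)+rk=(r/p)\,\mathrm{poly}(\ell)$$
columns, and $r/p\le d$. By a Chernoff bound, every real or simulated column has at most $2pd$ observed entries, except with total probability $\eta/4$. The stored observations therefore occupy $dr\,\mathrm{poly}(\ell)$ memory. It remains to run AltPeel in this much space.

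The only property of the initial orthogonal projection used in Lemma B.3 is $\|(I-A)Y\|\le\theta$. We compute such a projection by randomized subspace iteration. Theorems 9.2 and 10.6 of Halko et al. (2011), with Markov's inequality, give the following guarantee. If $Y$ has at most $n'$ rows and columns, then $g$ iterations from $r+3$ Gaussian vectors produce a projection $A$ of rank at most $r+3$ such that, with probability at least $1-\eta'$,
$$\|(I-A)Y\|\le(Cn'/\eta')^{1/(2g+1)}\,\sigma_{r+1}(Y).$$
If either dimension of $Y$ is below $r+3$, we use its whole range.

In every call of Algorithm 3, all rows are redundant. By (P1), $Z$ is then a submatrix of that call's input. Its $(r+1)$-st singular value is zero in a buffer call. In a prediction call it is at most $\zeta/(3\sqrt T)$, which is that call's redundancy tolerance. By (2) and $\tau\le1/18$, it is at most $\theta/6$ in both cases. Lemma B.1(1) gives $\sigma_{r+1}(Y)\le\theta/3$. So $g=O(\ell)$ iterations suffice in all stages of all calls, except with total probability $\eta/4$.

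Every later projection in a stage has rank at most $r+3$, so $X^+=AY+(I-A)YB$ has rank at most $2r+6$. We store these matrices in factored form. Each fresh copy is the sum of $X$ and a sparse matrix, and $Z$ is stored only at observed positions. If $A=UU^\top$ with $U^\top U=I$, peeling and the singular value decomposition can be performed on $U^\top Y$, which has $O(r)$ rows. The test sums are accumulated one entry at a time.

The additional memory is $O(r(d+T'))$, and every operation takes $\mathrm{poly}(d,\ell)$ time. The four failure probabilities sum to at most $\eta$. ∎

### C.3 Proof of Theorem 5.4

Let $s=\lfloor1/(2p)\rfloor\ge1/(4p)$. In both constructions, the matrix consists of $r$ random vectors, each repeated $s$ times, followed by zero columns. The nonzero entries of the $r$ vectors are independent uniform signs.

A given sign is unobserved in all $s$ copies with probability $(1-p)^s\ge1/2$. On that event, it is independent of everything the algorithm sees. Since $\epsilon<1$, the algorithm fails to recover each copy of it with probability at least $1/4$.

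For part 1, draw the $r$ vectors uniformly from $\{-1,1\}^d$. The expected number of unrecovered entries is at least $rsd/4$. A row or column covers at most $d$ entries, so any cover has expected size at least $rs/4\ge r/(16p)$.

For part 2, support the vectors on $r$ fixed disjoint blocks of size $d/r$. Their span satisfies $\|\Pi e_i\|^2=r/d$ for all $i$. Each of the $rs$ nonzero columns causes an error or an abstention with probability at least $1/4$. The expected total is at least $r/(16p)$.

In each case, averaging over the signs gives a fixed matrix with the stated property. ∎
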